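# No Representation Makes Maximum Cut Easy: Unconditional Limits on Elitist Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual response to the No Free Lunch Theorem is to choose a structured class of problems and seek a representation suited to it. This paper proves that, for hill climbers and elitist evolutionary algorithms with small populations, no efficient representation exists once variables interact in pairs. On weighted maximum cut with $n$ vertices, every comparison-based hill climber needs $e^{\Omega(\sqrt n)}$ evaluations. Every elitist algorithm of this kind needs superpolynomially many unless its population has size $\Omega(n/\log^2 n)$. The representation may be arbitrarily redundant, and the decoder and move operators may use unlimited time and memory. No complexity assumption is made, and polynomially many comparisons suffice when elitism is dropped. For interactions of order $d$, the bound for hill climbers becomes $\exp(\Omega(n^{d/(d+2)}))$. An exponential bound is also proved for simulated annealing under every representation of at most $(2-\gamma)n$ bits, for fixed $\gamma>0$.

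## 1 Overview

Any single objective function can be made easy by a suitable encoding (Liepins & Vose, 1990), whereas no encoding helps on average over all functions (Radcliffe & Surry, 1995; Wolpert & Macready, 1997). Radcliffe & Surry directed attention to the ground between these extremes. They proposed designing representations for well-specified problem classes, took linear separability as the ideal, and asked how knowledge of a class could be turned into a representation. A prior question is whether the standard classes have efficient representations at all.

The general tools do not answer it. Exact No Free Lunch results require closure under permutation (Schumacher *et al.*, 2001), which structured classes lack. Black-box complexity covers every representation, but is polynomial for many NP-hard problems, because an algorithm can learn the instance and then solve it privately (Droste *et al.*, 2006). Polynomially many queries suffice even when only comparisons are allowed (Kane *et al.*, 2019; Cohen-Addad *et al.*, 2025).

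Lower bounds for local search on standard problems have therefore generally fixed the neighbourhood (Schäffer & Yannakakis, 1991; Jerrum, 1992; Chen *et al.*, 2023). Polyhedral arguments show that every small neighbourhood leaves some false optimum on some instance (Savage *et al.*, 1976; Barahona & Mahjoub, 1986). They do not show that a randomised search will meet it. Redundant encodings are a further difficulty, since they can give simple operators almost arbitrary behaviour (Meyerson *et al.*, 2022). The closest earlier work is that of Doerr & Lengler (2015), who introduced elitist black-box complexity and proved exponential bounds on function classes built for the purpose.

This paper proves a bound for a standard problem that holds for all representations at once. For each population size $\mu$ there is a distribution of maximum cut instances on which every elitist algorithm, under every representation, finds the optimum within $T$ evaluations with probability at most

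$$nT\exp\left(-\tfrac{1}{5000}\sqrt{n/\mu}\right). \tag{1}$$

The result is analogous to the theorem of Fiorini *et al.* (2015), by which no choice of extra variables gives maximum cut a small linear programme. The proofs are unrelated.

Section 3 proves (1) and its extension to higher-order interactions. Section 4 treats algorithms that accept worse points. Section 5 shows that the restrictions on selection and population size are both needed, and section 6 discusses the scope of the results. Constants have not been optimised.

## 2 Terminology

### 2.1 Problem Domains

The *search space* is

$$\mathcal S=\{x\in\{-1,1\}^n : x_n=1\},\qquad N=|\mathcal S|=2^{n-1}.$$

Its points are the cuts of $n$ vertices. The domain $\mathcal D_d$ consists of the real polynomials of degree at most $d$ on $\mathcal S$, which are to be maximised. Thus $\mathcal D_1$ is the linearly separable case. The degree $d$ is fixed, and $n$ is assumed sufficiently large in terms of $d$.

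A *maximum cut instance* is a function

$$\sum_{i<j}w_{ij}\,\frac{1-x_ix_j}{2} \tag{2}$$

with positive weights $w_{ij}$. It belongs to $\mathcal D_2$.

### 2.2 Representation

Following Radcliffe & Surry, a *representation* is a finite set $\mathcal C$ of chromosomes together with a surjection $g:\mathcal C\to\mathcal S$. The value of a chromosome $u$ is $f(g(u))$. The representation may depend in any way on the domain and on a distribution over it, but not on the instance $f$ that is drawn. There is no limit on the cost of computing $g$ and, outside section 4, none on $|\mathcal C|$.

### 2.3 Elitist Algorithms

An *elitist algorithm with population size* $\mu$ starts with an empty population and repeats the following step, which counts as one evaluation.

1. It proposes a chromosome, chosen in any way from its random bits and everything it has been told so far.
2. It is told whether the newcomer is better than, equal to or worse than each member of the population.
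3. The newcomer joins the population. If there are now more than $\mu$ members, one of least value is removed, with ties broken as the algorithm pleases.

The population therefore always consists of the best proposals so far.

The definition includes first-improvement and steepest-ascent hill climbers, with or without neutral moves. It also includes rank-based $(\mu+\lambda)$ algorithms for every $\lambda$, since their offspring can be inserted one at a time. Arbitrary mutation, recombination and model building are allowed, and the algorithm may remember its entire history.

### 2.4 Gaussian Vectors

If $W$ is a standard Gaussian vector, $A$ a measurable set and $v$ a fixed vector, a change of variables gives

$$\Pr(W\in A+v)=\mathbb E\left[\mathbf 1_A(W)\exp\left(-\langle v,W\rangle-\tfrac12\|v\|^2\right)\right]. \tag{3}$$

The inequality of Slepian (1962) will also be used. Let $G,G'$ be centred Gaussian vectors with the same coordinate variances, and suppose that $\mathbb E\,G_xG_y\le\mathbb E\,G'_xG'_y$ for all $x,y$. Then $\Pr(\max G\le t)\le\Pr(\max G'\le t)$ for every $t$.

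## 3 Limitations Common to All Representations

The proof has two parts. The first builds instances whose unknown part can be detected only by comparing members of a set $X$ of nearly orthogonal cuts. The second shows that an elitist algorithm searching $X$ raises its own standard of acceptance too quickly to learn where the optimum is.

### 3.1 Isolating a Set of Cuts

The set $X$ will consist of the perfect partitions of a list of integers. It is known that good partitions of random numbers lie far apart (Gamarnik & Kızıldağ, 2023). The following elementary form of that principle will serve here.

**Lemma (Partition).** *Let $1\le K\le N/(512n)$. Give non-negative weights, of total $\Omega$, to the ordered pairs of distinct points of $\mathcal S$. Then there is an $a\in\{1,\dots,2^n\}^n$ such that $X=\{x\in\mathcal S:a\cdot x=0\}$ satisfies*

$$K\le|X|\le256nK,$$

*and the pairs within $X$ have total weight at most $10^5n^2K^2\Omega/N^2$.*

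*Proof.* Let $Q=\lfloor N/(8nK)\rfloor$, so that $Q\ge64$ and $Q\ge N/(16nK)$. Draw $a_1,\dots,a_{n-1}$ independently and uniformly from $\{1,\dots,Q\}$. Divide $\mathcal S$ into classes according to the value $t=\sum_{i<n}a_ix_i$.

Two distinct points share a class with probability at most $1/Q$. By Markov's inequality, the $a_i$ can be fixed so that the ordered pairs sharing a class number at most $3N^2/Q$ and have weight at most $3\Omega/Q$.

There are at most $2nQ$ classes, so those of size below $K$ contain at most $N/4$ points. The squares of the class sizes sum to at most $4N^2/Q$, so those of size above $16N/Q$ also contain at most $N/4$ points. Hence at least $Q/32$ classes have size between $K$ and $16N/Q\le256nK$.

The classes with values $t$ and $-t$ have equal size. At least $(Q/32-1)/2\ge Q/128$ of these classes therefore have $t<0$. One of them carries weight at most

$$384\,\Omega/Q^2\le10^5n^2K^2\Omega/N^2.$$

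Set $a_n=-t$ for that class. □

Given such an $a$, put $b=(2,4,\dots,2^n)$ and $B=2^{8n}$, and define the *mask*

$$P(x)=-2^{4n}(a\cdot x)^2+(a\cdot x)(b\cdot x). \tag{4}$$

The first term penalises points outside $X$. The second breaks every tie among them, so that smaller terms cannot be detected there.

**Lemma (Mask).** *Let $q$ be a polynomial with integer coefficients whose absolute values sum to less than $B/2$, and let $f=BP+q$.*

1. *Every maximiser of $f$ lies in $X$, and $f=q$ on $X$.*
2. *If $x\ne y$ are not both in $X$, then $|P(x)-P(y)|\ge1$, and $f$ orders $x,y$ as $P$ does.*
3. *If $q$ is a quadratic form, then $f/2$ is, up to an additive constant, a maximum cut instance with integer weights of $O(n)$ bits.*

*Proof.* The second term of (4) has absolute value at most $n2^{2n+1}<2^{4n-1}$. So $P$ is zero on $X$ and negative elsewhere.

Suppose that $x,y\notin X$ and $P(x)=P(y)$. The same bound forces the two terms of (4) to agree separately. Thus $a\cdot x=s(a\cdot y)\neq0$ for some sign $s$, and then $b\cdot x=s(b\cdot y)$. Since $z\mapsto b\cdot z$ is injective on $\{-1,1\}^n$, this gives $x=sy$. Finally, $x_n=y_n$ gives $x=y$.

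Statements 1 and 2 follow, because $P$ is integer-valued and $|q(x)-q(y)|<B$. For statement 3, the coefficient of $x_ix_j$ in $P$, for $i<j$, is

$$-2^{4n+1}a_ia_j+a_ib_j+a_jb_i\le-1.$$

Hence $f=\text{const}-\sum_{i<j}w_{ij}x_ix_j$ with positive integers $w_{ij}=2^{O(n)}$. Compare (2). □

### 3.2 Searching Among Nearly Orthogonal Points

**Definition (Record game).** Let $(\phi_x)_{x\in X}$ be unit vectors, let $W$ be a standard Gaussian vector, and put $G_x=\langle\phi_x,W\rangle$. A player who knows the vectors, but not $W$, names distinct points of $X$ one at a time.

The *threshold* $\theta$ is the $\mu$th largest value among the points named earlier, or $-\infty$ if there are fewer than $\mu$. A newly named point $y$ is *admitted* if $G_y>\theta$, and *rejected* otherwise. The player is told which occurred. If $y$ is admitted, the player is also told its rank among all points admitted so far. ■

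**Theorem (Record game).** *Let $k$ exceed a sufficiently large absolute constant. Suppose that*

$$e^k\le|X|\le e^{2k},\qquad |\langle\phi_x,\phi_y\rangle|\le\varepsilon\quad(x\ne y),\qquad \mu k\varepsilon\le10^{-5}.$$

*Then a player who names at most $T$ points names the maximiser of $G$ with probability at most $2Te^{-0.4k}$.*

The idea of charging only for answers above a threshold is familiar from the sparse vector technique (Dwork & Roth, 2014) and from leaderboards (Blum & Hardt, 2015). The vectors constructed below resemble the certificates of sparse recovery (Fuchs, 2004). The additional difficulty here is that the comparisons are exact and no minimum improvement is imposed. It must be proved that the player cannot climb in tiny steps.

*Proof.* By fixing its random bits, assume that the player is deterministic. Put $Z=4\sqrt k$ and $r=\lceil200\mu k\rceil$, so that $r\varepsilon\le1/400$. Call an admission *decisive* if $G_y>\theta+1/Z$, and include this information in the history of the game.

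*Step 1: the range of values.* Let $\mathcal G$ be the event that $|G_x|\le Z$ for all $x\in X$. The Gaussian tail bound gives

$$\Pr(\mathcal G^c)\le2e^{2k}e^{-8k}=2e^{-6k}. \tag{5}$$

Now compare $G$ with $G'_x=\sqrt\varepsilon\,\xi+\sqrt{1-\varepsilon}\,\xi_x$, where $\xi$ and the $\xi_x$ are independent standard normal variables. If $\xi\ge-\sqrt k$ and some $\xi_x\ge1.2\sqrt k$, then $\max G'>\sqrt k$. For large $k$, each $\xi_x$ exceeds $1.2\sqrt k$ with probability at least $e^{-3k/4}$. Slepian's inequality therefore yields

$$\Pr(\max G\le\sqrt k)\le e^{-k/2}+\exp(-e^{k/4})\le2e^{-k/2}. \tag{6}$$

*Step 2: shifts that preserve the history.* Fix a history $\sigma$ of positive probability whose set $R$ of admitted points has fewer than $r$ members. Let $H_\sigma$ be the set of $W$ producing it, and let $y$ be the next point named.

Write the Gram matrix of $(\phi_x)_{x\in R\cup\{y\}}$ as $I+E$. The operator norm of $E$ on $\ell_1$ is at most $r\varepsilon$. For either sign $s$, let $c$ solve

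$$(I+E)c=s\,e_y+2\varepsilon\mathbf 1,$$

where $e_y$ is the coordinate vector of $y$. Then $c-se_y=(I+E)^{-1}(2\varepsilon\mathbf 1-sEe_y)$, so

$$\|c-se_y\|_1\le\frac{3r\varepsilon}{1-r\varepsilon}\le\frac1{100}.$$

The vector $v_s=\sum_xc_x\phi_x$ consequently satisfies

$$\langle v_s,\phi_x\rangle\ \begin{cases}=2\varepsilon,&x\in R,\\ =2\varepsilon+s,&x=y,\\ \le\varepsilon\|c\|_1\le2\varepsilon,&\text{otherwise.}\end{cases} \tag{7}$$

It also satisfies

$$\|v_s\|\le1.01,\qquad |\langle v_s,W\rangle-sG_y|\le Z/100\quad\text{on }\mathcal G. \tag{8}$$

For $t\ge0$, adding $tv_s$ to $W$ raises every admitted value by exactly $2\varepsilon t$, and every rejected value by no more. The threshold at any step is the $\mu$th largest of the earlier *admitted* values. By induction along $\sigma$, every finite threshold therefore rises by exactly $2\varepsilon t$. Rejections remain rejections, and admissions keep their ranks and their decisiveness. Thus

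$$H_\sigma+tv_s\subseteq H_\sigma, \tag{9}$$

while $G_y-\theta$ changes by $st$ if the current threshold is finite.

*Step 3: high values cannot be predicted.* Let $A=H_\sigma\cap\mathcal G\cap\{G_y\ge\sqrt k\}$, and shift it by $\sqrt k\,v_{-1}$. By (8), the exponent in (3) is at least

$$0.96k-\tfrac12(1.01)^2k\ge0.4k$$

on $A$. With (9), this gives $\Pr(A)\le e^{-0.4k}\Pr(H_\sigma)$. Summing over the histories of each length gives

$$\Pr\left(\mathcal G,\text{ and a point of value}\ge\sqrt k\text{ is named after fewer than }r\text{ admissions}\right)\le Te^{-0.4k}. \tag{10}$$

*Step 4: admissions are few.* Given $\sigma$, let $p$, $\ell$ and $\delta$ be the conditional probabilities of an admission, a decisive admission and $\mathcal G^c$ respectively.

Shift $A=H_\sigma\cap\mathcal G\cap\{G_y>\theta\}$ by $v_{+1}/Z$. Its image lies in $H_\sigma$ and makes the admission of $y$ decisive. By (8), the exponential factor in (3) is at least $\exp(-1.01-0.52/Z^2)\ge1/3$ on $A$. Hence

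$$p\le3\ell+\delta. \tag{11}$$

Let $\alpha$ and $\lambda$ be the indicators of an admission and a decisive admission at this step. By (11),

$$\mathbb E\left[e^{\alpha/5-\lambda}\mid\sigma\right]=1+p(e^{1/5}-1)-\ell(e^{1/5}-e^{-4/5})\le1+\frac{p-3\ell}{4}\le e^{\delta}.$$

Consequently the process $\exp\sum_i(\alpha_i/5-\lambda_i-\delta_i)$, stopped at the $r$th admission or at the end of the game, is a supermartingale with initial value 1. Also $\mathbb E\sum_i\delta_i\le T\Pr(\mathcal G^c)$, so $\sum_i\delta_i\le1$ except with probability at most $2Te^{-6k}$.

On $\mathcal G$, the threshold lies in $[-Z,Z]$ once $\mu$ points have been named. It never falls, and every $\mu$ further decisive admissions raise it by more than $1/Z$. There are therefore at most $\mu(2Z^2+2)\le34\mu k$ decisive admissions. Markov's inequality, applied to the supermartingale, gives

$$\Pr(\mathcal G,\text{ and }r\text{ admissions occur})\le2Te^{-6k}+e^{1+34\mu k-r/5}\le2Te^{-6k}+e^{1-6k}. \tag{12}$$

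If the maximiser is named, one of the events in (5), (6), (10) and (12) occurs. For large $k$, their probabilities sum to at most $2Te^{-0.4k}$. □

### 3.3 The Main Theorem

**Theorem (No efficient representation).** *Let $d\ge2$ and let $n$ be sufficiently large. For every $\mu\ge1$ there is a distribution on $\mathcal D_d$ with the following property. For every representation and every elitist algorithm with population size $\mu$, the probability of evaluating a global optimum within $T$ evaluations is at most*

$$nT\exp\left(-\frac1{5000}\left(\frac{n^{d/2}}{\mu}\right)^{2/(d+2)}\right). \tag{13}$$

*The functions have integer coefficients of $O(n)$ bits. For $d=2$ they may be taken to be maximum cut instances with integer weights of $O(n)$ bits.*

*Proof.* Put

$$k=\frac1{2000}\left(\frac{n^{d/2}}{\mu}\right)^{2/(d+2)},$$

so that (13) equals $nTe^{-0.4k}$. This exceeds 1 if $k<2\ln n$, so assume that $k\ge2\ln n$. Note that $k\le n/2000$.

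Give a pair of distinct points weight 1 if $|x\cdot y|>4\sqrt{kn}$, and weight 0 otherwise. For independent uniform $x,y\in\mathcal S$, the quantity $x\cdot y-1$ is a sum of $n-1$ independent signs. Hoeffding's inequality thus gives $\Omega/N^2\le2e^{-7k}$.

Apply the Partition Lemma with $K=e^k$. The resulting set satisfies $e^k\le|X|\le e^{2k}$. It carries weight at most $2\cdot10^5n^2e^{-5k}<1$, and so contains no pair of weight 1.

For $J=(j_1,\dots,j_d)\in\{1,\dots,n\}^d$, write $x_J=x_{j_1}\cdots x_{j_d}$, and let $\phi_x=n^{-d/2}(x_J)_J$. These are unit vectors, and distinct $x,y\in X$ satisfy

$$|\langle\phi_x,\phi_y\rangle|=|x\cdot y/n|^d\le\varepsilon,\qquad\text{where }\varepsilon=(16k/n)^{d/2}.$$

Moreover,

$$\mu k\varepsilon=\frac1{2000}\left(\frac{16}{2000}\right)^{d/2}\le10^{-5},$$

so the Record Game Theorem applies.

Draw a standard Gaussian vector $W=(W_J)$ and put

$$q(x)=\sum_J\lfloor2^{6n}W_J\rfloor\,x_J.$$

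Let $\mathcal E$ be the event that all $|W_J|\le2^n$ and that $|G_x-G_y|>2^{-4n}$ for all distinct $x,y\in X$. Each such difference has variance at least 1, so a union bound gives $\Pr(\mathcal E^c)\le2^{-n}$.

On $\mathcal E$, the polynomial $q$ satisfies the hypothesis of the Mask Lemma. It also orders $X$ exactly as $G$ does, since $|q(x)-2^{6n}n^{d/2}G_x|\le n^d$. The instance is $f=BP+q$ on $\mathcal E$, and $f=BP$ otherwise. For $d=2$, replace it by the corresponding maximum cut instance, which orders $\mathcal S$ in the same way.

Now fix a representation $g$ and an elitist algorithm. A player of the record game runs the algorithm, and names a point $y\in X$ the first time that a chromosome representing $y$ is proposed. On $\mathcal E$, the player can supply every comparison that the algorithm requires:

- Chromosomes representing the same point are equal.
- Distinct points that are not both in $X$ are ordered by $P$, which does not depend on $W$.
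- Two admitted points are ordered by the answers in the game.
- A rejected point is strictly worse than $\mu$ earlier proposals. Whenever it is proposed, it is therefore worse than the whole population and is removed at once.

On $\mathcal E$, the unique optimum of $f$ is the maximiser of $G$. The algorithm thus evaluates an optimum with probability at most $2Te^{-0.4k}+2^{-n}\le nTe^{-0.4k}$. □

**Corollary (Hill climbing).** *Under every representation, a comparison-based hill climber needs $e^{\Omega(\sqrt n)}$ evaluations to solve every maximum cut instance with probability at least $1/2$. On $\mathcal D_d$ it needs $\exp(\Omega(n^{d/(d+2)}))$. Both bounds hold with independent restarts.*

*Proof.* Take $\mu=1$. A budget of $T$ allows at most $T$ runs, each of length at most $T$, so restarts multiply (13) by at most $T$. □

## 4 Search Algorithms that Accept Worse Points

Simulated annealing is not elitist. The mask nevertheless defeats it, provided that the representation is not too redundant.

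**Definition (Local search).** A *local search* holds one chromosome $u$, initially drawn from any fixed distribution. At step $t$ it proposes and evaluates $u'$ with probability $M_t(u,u')$, where the $M_t$ are arbitrary stochastic matrices. It moves to $u'$ with probability $A_t(\Delta)$, where $\Delta=f(g(u'))-f(g(u))$. The acceptance functions must satisfy

$$|A_t(\Delta)-A_t(\Delta')|\le|\ln(\Delta/\Delta')|\qquad\text{whenever }\Delta\Delta'>0. \tag{14}$$

The $M_t$ and $A_t$ are fixed before the instance is chosen. ■

Condition (14) holds for every rule that depends only on the sign of $\Delta$. It also holds for the Metropolis rule $\min(1,e^{\beta\Delta})$ at every $\beta\ge0$, because $ze^{-z}\le1$. Every temperature schedule is therefore allowed, including those that reheat.

**Theorem (Local search).** *For every representation, every local search and every $T$, there is a maximum cut instance with integer weights of $O(n)$ bits whose optimum is evaluated within $T$ evaluations with probability at most*

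$$10^6n^2\,T\left(|\mathcal C|/4^n\right)^{1/3}.$$

*Proof.* Put $K=(4^n/|\mathcal C|)^{1/3}$. The claim is trivial if $K<1$, and surjectivity gives $K\le2^{(n+1)/3}$. Give each pair of distinct points $x,y$ the weight

$$\sum_{t<T}\ \sum_{g(u)=x}\ \sum_{g(u')=y}M_t(u,u').$$

The total is at most $T|\mathcal C|$. The Partition Lemma supplies a set $X$ with $|X|\ge K$ that carries weight at most $4\cdot10^5n^2T/K$. For any objective function, this weight bounds the probability that the current and proposed chromosomes ever represent distinct points of $X$.

Run the search on $f_0=BP/2$. It evaluates at most $T$ points, so some $z\in X$ is evaluated with probability at most $T/K$. Let

$$f_z(x)=\tfrac12\left(BP(x)+(x\cdot z)^2\right).$$

By the Mask Lemma this is a maximum cut instance up to an additive constant, and its unique optimum is $z$.

Couple the runs on $f_0$ and $f_z$. Unless a step involves two distinct points of $X$, its value differences $\Delta_0$ and $\Delta_z$ either both vanish or satisfy $|\Delta_0|\ge B/2$ and $|\Delta_z-\Delta_0|\le n^2/2$. By (14), the runs separate at such a step with probability at most $2n^2/B$. The run on $f_z$ therefore evaluates $z$ with probability at most

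$$\frac TK+\frac{4\cdot10^5n^2T}{K}+\frac{2n^2T}{B}\le\frac{10^6n^2T}{K}.\qquad\square$$

**Corollary (Annealing).** *To solve every maximum cut instance with probability at least $1/2$, simulated annealing with chromosomes of at most $(2-\gamma)n$ bits needs $\Omega(2^{\gamma n/3}/n^2)$ evaluations, whatever its neighbourhood and schedule. Under every faithful (one-to-one) representation it needs $\Omega(2^{n/3}/n^2)$.*

*Proof.* Substitute $|\mathcal C|\le2^{(2-\gamma)n}$. □

## 5 Representations and Populations

The main theorem does not arise from a shortage of information in comparisons. The next result is not new in substance. It is the inference argument of Kane *et al.* (2019), which Cohen-Addad *et al.* (2025) applied to optimisation. A proof is included for completeness.

**Proposition (Comparisons suffice).** *There is an algorithm that, for every $f\in\mathcal D_d$, ranks $O(n^{d+1}\log n)$ points, among which is a global optimum with probability at least $1/2$.*

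*Proof.* Let $\psi(x)$ list the $L=O(n^d)$ monomials of degree at most $d$. Choose $m=O(L\log L)$ with $2^{m-1}>(4m+1)^L$. Say that a ranked sample *dominates* $x$ if every function in $\mathcal D_d$ consistent with the ranking is no larger at $x$ than at the best point of the sample.

Among any $m$ points, one is dominated by the others. To see this, arrange them so that $f(y_1)\ge\dots\ge f(y_m)$, and put $h_i=\psi(y_i)-\psi(y_{i+1})$. Two distinct subsets of the $h_i$ have the same sum. So $h_p=\sum_{i<p}\alpha_ih_i$ for some $p$ and some $\alpha_i\in\{-1,0,1\}$. Then

$$\psi(y_1)-\psi(y_{p+1})=\sum_{i<p}(1+\alpha_i)h_i.$$

The coefficients are non-negative, so $y_1,\dots,y_p$ dominate $y_{p+1}$.

It follows that among any $2m$ points, at least half are dominated by the others. By symmetry, $2m-1$ independent uniform samples from a set of candidates dominate at least half of that set on average.

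Start with all of $\mathcal S$ as candidates, and repeatedly sample, rank and delete the dominated candidates. After $n$ rounds the expected number left is at most $1/2$. If none is left, the best point sampled is optimal. □

An elitist algorithm can follow this procedure if its population is large enough to retain every point.

So can an algorithm with one parent that is always replaced by the better of two children. Its chromosome stores the random choices and the answers so far. The children represent the next two points to be compared, and each appends the answer that would follow from its own victory. With ties awarded to the first child, presenting each pair in both orders detects equality. Thus a minimal non-elitist scheme, given suitable operators and a suitable representation, solves $\mathcal D_d$ in polynomially many evaluations.

**Corollary (Population size).** *Let $\mu_d(n)$ be the least population size with which some elitist algorithm, under some representation, solves every function in $\mathcal D_d$ with probability at least $1/2$ within $n^{d+2}$ evaluations. Then $\mu_1(n)=1$, whereas for $d\ge2$,*

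$$\Omega\left(\frac{n^{d/2}}{(\log n)^{(d+2)/2}}\right)\le\mu_d(n)\le O\left(n^{d+1}\log n\right).$$

*Proof.* For $d=1$, try flipping each variable once. For $d\ge2$, the lower bound follows from (13) and the upper bound from the proposition. □

## 6 Restricted Problem Classes

Radcliffe & Surry expected hill climbers to be best on separable problems, and more elaborate methods to excel somewhere between separable and random ones. The last corollary gives a form of this expectation in which each competitor has its best possible representation. The advantage of a population appears at the first step away from separability, and the size required grows as $n^{\Theta(d)}$ with the order of interaction.

The lower bounds pass to any domain containing the hard instances. These include quadratic binary optimisation and Ising ground states. They also include weighted MAX-2-SAT, by replacing each edge with the clauses $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$.

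Three limits of the results should be stated.

- They concern exact optimisation of specially constructed dense instances with large weights. They make no claim about approximation or about typical instances.
- The main theorem concerns algorithms that compare values. An algorithm that reads exact numerical values can recover the polynomial by interpolation.
- The decoder and operators may not inspect the instance. Some such restriction is unavoidable, since an unrestricted decoder with access to the weights could simply output the optimum.

## 7 Outlook

A problem class can be completely understood, compactly described and solvable with few comparisons, and still have no representation on which hill climbing is efficient. For such a class, the selection rule and the population size impose limits that no encoding can remove. Several questions remain open.

- Does the travelling salesman problem have an efficient representation for hill climbing? The mask (4) multiplies a constraint by every variable, which a tour length cannot do.
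- Is $\sqrt n$ the true exponent for hill climbing on maximum cut?
- Where, between roughly $n$ and $n^3$, does the critical population size for maximum cut lie?
- Do similar bounds hold for sparse interactions, or for polynomially bounded weights?
- Can simulated annealing, with symmetric moves and a uniformly random start, solve maximum cut in polynomially many evaluations when chromosomes may be arbitrarily long?
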